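# Simplicial Partitions of Optimal Order for Branch-and-Bound in Nonconvex All-Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raber's simplicial branch-and-bound method for nonconvex quadratically constrained quadratic programs over a polytope converges, but its convergence theorem gives no rate. We keep its linear subproblems and replace bisection by a new partition rule. Let $t=\delta_0\sqrt{\rho/\varepsilon}\ge2$, where $\delta_0$ is the diameter of the starting simplex and $\rho$ bounds the curvature of the data. In dimension $n$, a run that does not depend on $\varepsilon$ stops, or produces an $\varepsilon$-feasible and $\varepsilon$-optimal point, after $(t\,e^{O(\sqrt{\log t})})^n$ linear programs. If $\varepsilon$ is prescribed, $(O(t))^n$ linear programs suffice. The constants are absolute, though large. When the number of constraints is unrestricted, the second bound is worst-case optimal, up to a factor exponential in $n$, among simplicial methods using these subproblems. In contrast, every radial rule, including bisection and $\omega$-subdivision, needs $(\Omega(t^2))^n$ linear programs in the worst case for $5\le t\le\sqrt{2n}$. Our rule is built on a random regular triangulation, which also triangulates the $n$-cube with at most $\pi^n\sqrt{n!}$ simplices.

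**Key words:** Branch-and-bound, Global optimization, All-quadratic programs, Simplicial partitions, Triangulations of the cube

## 1. Introduction

Pooling, packing and location problems, as well as problems with binary variables, can be modelled with quadratic constraints (see [17] for references). We study the all-quadratic program

$$\min\{f^0(x): x\in P,\ f^i(x)\le0,\ i=1,\dots,p\},\qquad f^i(x)=x^TQ^ix+(d^i)^Tx+c^i, \tag{1}$$

where $P\subset\mathbb R^n$ is a nonempty polytope and the $Q^i$ are symmetric. We are given splittings $Q^i=C^i+D^i$ with $C^i$ positive and $D^i$ negative semidefinite, and an $n$-simplex $S_0\supset P$.

Let $D$ be the feasible set and $f^\star$ the optimal value, with $f^\star=\infty$ if $D=\emptyset$. A point $x\in P$ is an *$\varepsilon$-solution* if $f^i(x)\le\varepsilon$ for $i\ge1$ and $f^0(x)\le f^\star+\varepsilon$. Norms are Euclidean or spectral, and $\delta(S)$ is the diameter of $S$. We put

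$$\rho=\max_{0\le i\le p}\big(\|C^i\|+\|D^i\|\big),\qquad \delta_0=\delta(S_0),\qquad t=\delta_0\sqrt{\rho/\varepsilon},$$

and assume $\rho>0$.

Raber [17] solves (1) by a simplicial counterpart of the rectangular method of Al-Khayyal et al. [2]. Each bound comes from a linear program in only $n$ variables, and simplices are bisected at a longest edge. His main theorem says that every accumulation point of the iterates is optimal. By his error estimate, an iterate is an $\varepsilon$-solution once its simplex has diameter at most $\delta_0/t$. The worst-case effort therefore depends on how many simplices are needed to reduce the diameter by the factor $t$.

For longest-edge bisection, Kearfott's estimate [10] gives at most $(2t^{4.82})^n$ simplices. This rule is now known to produce degenerating simplices [1, 11]. Zhang et al. [19] give an iteration bound for a related bisection method on a subclass of (1). In their bound the exponent of $1/\varepsilon$ is the dimension of the simplices.

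The edgewise subdivision [6] has the best exponent of $t$ when $n$ is fixed. On a regular simplex, however, it needs about $\min\{t^2,t\sqrt{n/2}\}^n$ pieces.

Another approach splits a simplex at the solution of its subproblem. Convergence of this $\omega$-subdivision and its variants for concave minimization is proved in [12, 13]. Like bisection, these rules are *radial* [9]: one point is chosen, and each child arises by substituting it for one vertex.

We show that every $n$-simplex has a partition into $(Kt)^n$ simplices whose diameters are smaller by the factor $t$, where $K$ is an absolute constant. With this partition, Raber's theorem becomes a quantitative statement, uniform in $n$ and $p$, that needs no constraint qualification. We also prove that, in the worst case, no simplicial method with the same subproblems does better than $(ct)^n$ for an absolute $c>0$. No radial rule admits a bound $(ct^a)^n$ with constants $c$ and $a<2$. These comparisons concern simplicial methods only (see Remark 4).

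The construction borrows several ideas. Regular and pulling triangulations are classical [4]. Our random heights, and the integral that counts the cells, are discrete counterparts of those for the Gaussian Delaunay tessellation [8]. The multinomial weights and the resulting square-root law are modelled on the count of real zeros of random polynomials due to Kostlan, Shub and Smale [5, 18]. Approximation by averages of vertices is Maurey's method [16], and the grid of these averages is used for quadratic optimization in [3].

Section 2 recalls the relaxation, Section 3 constructs the partition, and Section 4 states the algorithm. The convergence theorem is proved in Section 5. Section 6 contains the lower bounds.

## 2. The linear relaxation over a simplex

Let $S=[v_0,\dots,v_n]$ be an $n$-simplex, and let $\lambda_j=\lambda_j(x)$ be the barycentric coordinates of $x\in S$. Raber's affine underestimator of $f^i$ is

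$$l^i_S(x)=f^i(v_0)+\nabla f^i(v_0)^T(x-v_0)+\sum_{j=1}^n\lambda_j(v_j-v_0)^TD^i(v_j-v_0).$$

The subproblem for $S$ is the linear program

$$\min\{l^0_S(x): x\in S\cap P,\ l^i_S(x)\le0,\ i=1,\dots,p\}. \tag{2}$$

If (2) is feasible, $\mu(S)$ denotes its value and $x(S)$ an optimal solution. The following estimate is Lemma 1 of [17]. We also need the identity behind it.

LEMMA 1. *For $x\in S$ and $i=0,\dots,p$,*

$$f^i(x)-l^i_S(x)=(x-v_0)^TC^i(x-v_0)-\sum_{j=0}^n\lambda_j(v_j-x)^TD^i(v_j-x). \tag{3}$$

*In particular, $0\le f^i(x)-l^i_S(x)\le\rho\,\delta(S)^2$.*

*Proof.* Expand $f^i$ at $v_0$. Since $\sum_j\lambda_j(v_j-x)=0$, we have

$$\sum_j\lambda_j(v_j-v_0)^TD^i(v_j-v_0)=(x-v_0)^TD^i(x-v_0)+\sum_j\lambda_j(v_j-x)^TD^i(v_j-x).$$

This gives (3), and the inequalities follow from semidefiniteness. □

## 3. A partition of a simplex into few small simplices

A *partition* of a polytope is a finite family of simplices of the same dimension that have disjoint relative interiors and whose union is the polytope. We first construct a random triangulation with few cells, which are small on average. Then we refine the cells to control their diameters.

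Let $V\subset\mathbb R^n$ be a finite set with full-dimensional convex hull, and let $w_v>0$ $(v\in V)$ be weights. Lift each $v$ to the height

$$z_v=\ln(E_v/w_v),$$

where the $E_v$ are independent exponential random variables with mean 1. Almost surely, each lower facet of the convex hull of the lifted points contains exactly $n+1$ of them. The projections of these facets then form a triangulation $\mathcal T$ of $\operatorname{conv}V$.

For $\theta\in\mathbb R^n$, define a probability distribution on $V$ by

$$\Pr\nolimits_\theta(v)=w_ve^{\theta^Tv}/Z(\theta),\qquad Z(\theta)=\sum_{v\in V}w_ve^{\theta^Tv}.$$

Let $\Sigma_\theta$ be its covariance matrix. The symbol $\mathbb E_\theta$ refers to independent points $X_0,\dots,X_n$ with this distribution.

LEMMA 2. *Let $G\ge0$ be a function on the $n$-simplices with vertices in $V$, extended by zero to degenerate simplices. Then*

$$\mathbb E\sum_{T\in\mathcal T}G(T)\le\sqrt{\frac{n!}{n+1}}\int_{\mathbb R^n}\Big(\det\Sigma_\theta\cdot\mathbb E_\theta\,G([X_0,\dots,X_n])^2\Big)^{1/2}d\theta. \tag{4}$$

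*Proof.* For $n+1$ points $B$, let $d(B)$ be the absolute determinant of the matrix with columns $(1,v)$, $v\in B$. If $d(B)>0$, there is a unique affine function $h(v)=\alpha+\theta^Tv$ with $h(v)=z_v$ on $B$. Up to a null event, $B$ spans a cell of $\mathcal T$ exactly when $z_v>h(v)$ for all $v\notin B$.

We have $\Pr(z_v>y)=\exp(-w_ve^y)$, so $z_v$ has density $w_ve^y\exp(-w_ve^y)$. The map $(\alpha,\theta)\mapsto(h(v))_{v\in B}$ has Jacobian $d(B)$. Hence

$$\begin{aligned}\Pr(\operatorname{conv}B\in\mathcal T)&=d(B)\iint\prod_{v\in B}w_ve^{\alpha+\theta^Tv}\,\exp\big(-e^\alpha Z(\theta)\big)\,d\alpha\,d\theta\\&=n!\,d(B)\int\prod_{v\in B}\Pr\nolimits_\theta(v)\,d\theta,\end{aligned}$$

where we substituted $y=e^\alpha Z(\theta)$ and used $\int_0^\infty y^ne^{-y}dy=n!$. Each set $B$ has $(n+1)!$ orderings, so summation gives

$$\mathbb E\sum_{T\in\mathcal T}G(T)=\frac1{n+1}\int\mathbb E_\theta\big[d(X_0,\dots,X_n)\,G([X_0,\dots,X_n])\big]\,d\theta.$$

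By the Cauchy–Binet formula,

$$\mathbb E_\theta\,d(X_0,\dots,X_n)^2=(n+1)!\,\det\mathbb E_\theta\big[(1,X_0)(1,X_0)^T\big]=(n+1)!\,\det\Sigma_\theta.$$

The Cauchy–Schwarz inequality now yields (4). □

For the refinement we use Kearfott's theorem [10]: $d$ successive longest-edge bisections reduce the diameter of a $d$-simplex by at least the factor $\sqrt3/2$. Since $\ln2/\ln(2/\sqrt3)<5$, it implies for $s\ge1$:

$$\text{a $d$-simplex of diameter}\le s\delta\text{ has a partition into}\le(2s^5)^d\text{ simplices of diameter}\le\delta. \tag{5}$$

The next lemma replaces the diameter in (5) by the average distance of the vertices from a point.

LEMMA 3. *Let $T$ be a simplex with $\nu$ vertices $u_1,\dots,u_\nu$. Suppose that $\sum_j\|u_j-c\|\le\nu s\delta$ for some point $c$, some $s\ge1$ and some $\delta>0$. Then $T$ has a partition into at most $(66s)^{6\nu}$ simplices of diameter at most $\delta$.*

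*Proof.* We first note that a $d$-dimensional polytope with at most $d+3$ facets has a partition into at most $3^d$ simplices. Indeed, a vertex lies on at least $d$ facets and thus misses at most three. Each of these has dimension $d-1$ and at most $d+2$ facets. Partition them inductively and take cones from the vertex.

We now use induction on $\nu$, the case $\nu=1$ being trivial. For $\nu\ge2$, let $A$ be the face spanned by the $\lceil\nu/2\rceil$ vertices nearest to $c$, and let $B$ be the opposite face.

For each vertex of $A$, more than $\nu/2$ vertices of $T$ are at least as far from $c$. So the vertices of $A$ lie within $2s\delta$ of $c$, and $\delta(A)\le4s\delta$. By (5), $A$ has a partition into at most $(2^{16}s^5)^{\nu/2}$ simplices of diameter at most $\delta/2$.

The face $B$ has between $\nu/3$ and $\nu/2$ vertices. It therefore satisfies the hypothesis with $6s$ and $\delta/2$ in place of $s$ and $\delta$. By induction it has a partition into at most $(396s)^{3\nu}$ simplices of diameter at most $\delta/2$.

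The simplices $\operatorname{conv}(A'\cup B')$, with $A'$ and $B'$ from these two partitions, form a partition of $T$. Their points have the form $(1-\tau)a+\tau b$ with $a\in A'$, $b\in B'$ and $\tau\in[0,1]$, where $\tau$ is an affine function on $T$. Cut each of them into $\lceil2\nu s\rceil$ slabs by dividing the range of $\tau$ into equal intervals. Two points of the same slab differ by

$$(1-\tau)(a-\tilde a)+\tau(b-\tilde b)+(\tau-\tilde\tau)(\tilde b-\tilde a).$$

Since $\delta(T)\le\nu s\delta$, this vector has norm at most $\delta/2+\delta/2$.

A slab has dimension $\nu-1$ and at most $\nu+2$ facets, so it splits into at most $3^{\nu-1}$ simplices. Each $\operatorname{conv}(A'\cup B')$ thus yields at most $3^\nu\nu s\le(27s)^{\nu/2}$ simplices. As $27\cdot2^{16}\le11^6$, the total is at most $(11s)^{3\nu}(396s)^{3\nu}=(66s)^{6\nu}$. □

THEOREM 1. *There is an absolute constant $K\ge1$ such that, for all $n\ge1$ and $q\ge2$, every $n$-simplex $S$ has a partition into at most $(Kq)^n$ simplices of diameter at most $\delta(S)/q$.*

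*Proof.* Let $S=[v_0,\dots,v_n]$, $\delta=\delta(S)/q$ and $m=\lceil q^2\rceil\le2q^2$. Take

$$V=\{a\in\mathbb Z^n_{\ge0}:a_1+\dots+a_n\le m\},\qquad w_a=\frac{m!}{a_0!\,a_1!\cdots a_n!},$$

where $a_0=m-a_1-\dots-a_n$. The affine map $u(a)=\frac1m\sum_{j=0}^na_jv_j$ carries $\mathcal T$ to a triangulation of $S$.

For a cell $T$, let $u_0,\dots,u_n$ be the images of its vertices and $\bar u$ their centroid. Put

$$s(T)=\max\Big\{1,\frac{\sum_j\|u_j-\bar u\|}{(n+1)\delta}\Big\},\qquad G(T)=(66\,s(T))^{6(n+1)}.$$

By Lemma 3, $S$ has a partition into at most $\sum_{T\in\mathcal T}G(T)$ simplices of diameter at most $\delta$. We estimate the two factors in (4).

*The covariance.* The distribution $\Pr_\theta$ is multinomial with $m$ trials and probabilities

$$\xi_0=\Big(1+\sum_{j=1}^ne^{\theta_j}\Big)^{-1},\qquad\xi_j=\xi_0e^{\theta_j}\quad(j\ge1).$$

The map $\theta\mapsto\xi=(\xi_1,\dots,\xi_n)$ is a diffeomorphism onto the open standard simplex. Its Jacobian matrix is $\operatorname{diag}(\xi)-\xi\xi^T=\Sigma_\theta/m$, with determinant $\xi_0\xi_1\cdots\xi_n$. Dirichlet's integral gives

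$$\int\sqrt{\det\Sigma_\theta}\,d\theta=m^{n/2}\int\frac{d\xi}{\sqrt{\xi_0\cdots\xi_n}}=\frac{m^{n/2}\pi^{(n+1)/2}}{\Gamma(\frac{n+1}2)}.$$

By the duplication formula and the log-convexity of $\Gamma$,

$$2^{-n}\sqrt\pi\,n!=\Gamma(\tfrac{n+1}2)\,\Gamma(\tfrac n2+1)\le\sqrt{\tfrac{n+1}2}\;\Gamma(\tfrac{n+1}2)^2.$$

Consequently

$$\sqrt{\frac{n!}{n+1}}\int\sqrt{\det\Sigma_\theta}\,d\theta\le(2\pi m)^{n/2}\Big(\frac{\pi}{2(n+1)}\Big)^{1/4}\le(2\sqrt\pi\,q)^n. \tag{6}$$

*The second moment.* Fix $\theta$ and let $c=\sum_{j=0}^n\xi_jv_j$. Each $u(X_j)$ is distributed as the average of $m$ independent random vertices of $S$ with mean $c$. Put

$$r_j=\sqrt m\,\|u(X_j)-c\|/\delta(S).$$

Then $\mathbb E_\theta r_j^2\le1$, and changing one of the $m$ vertices changes $r_j$ by at most $1/\sqrt m$.

McDiarmid's inequality [14] states that a function of independent variables with coordinatewise differences at most $b_1,\dots,b_m$ exceeds its mean by $y$ with probability at most $\exp(-2y^2/\sum_l b_l^2)$. Thus $\Pr(r_j\ge1+y)\le e^{-2y^2}$ for $y\ge0$, and

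$$\mathbb E_\theta e^{r_j}\le e\Big(1+\int_0^\infty e^{y-2y^2}dy\Big)\le7.$$

Let $\bar r$ be the average of $r_0,\dots,r_n$. For $T=[X_0,\dots,X_n]$ we have $\sum_j\|u_j-\bar u\|\le2\sum_j\|u_j-c\|$ and $\|u_j-c\|\le r_j\delta$. Hence $s(T)\le1+2\bar r$. With the absolute constant

$$K_0=\max_{y\ge0}\,(66(1+2y))^{12}e^{-y}$$

we obtain $G^2\le K_0^{n+1}e^{r_0+\dots+r_n}$. By independence,

$$\mathbb E_\theta G^2\le(7K_0)^{n+1}\le(7K_0)^{2n}. \tag{7}$$

Combining (4), (6) and (7) gives $\mathbb E\sum_TG(T)\le(14\sqrt\pi K_0\,q)^n$. Set $K=28\sqrt\pi K_0$. By Markov's inequality, $\sum_TG(T)\le(Kq)^n$ with probability at least $1/2$. □

REMARK 1. The proof is constructive. One samples heights until $\sum_TG(T)\le(Kq)^n$, which takes at most two trials on average. The triangulation can be traversed by simplex pivots, at an arithmetic cost per cell that is polynomial in $n$ and $\binom{n+m}n$. For fixed $q$ this is polynomial in $n$.

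The constant $K$ is very large because of Lemma 3. For the cube no refinement is needed, and we obtain small constants.

COROLLARY 1. *The cube $[0,1]^n$ has a triangulation with vertices in $\{0,1\}^n$ and at most $\pi^n\sqrt{n!/(n+1)}$ simplices.*

*Proof.* Apply Lemma 2 with $V=\{0,1\}^n$, $w_v=1$ and $G=1$. Under $\Pr_\theta$ the coordinates are independent Bernoulli variables with means $\xi_j=e^{\theta_j}/(1+e^{\theta_j})$. The integral in (4) is therefore at most

$$\Big(\int_0^1\frac{d\xi}{\sqrt{\xi(1-\xi)}}\Big)^n=\pi^n.$$

Some realization has no more cells than the expectation. □

The standard triangulation of the cube has $n!$ simplices. The best earlier bound known to us is $O(0.816^n\,n!)$, due to Orden and Santos [15]. By Hadamard's inequality, at least $2^nn!/(n+1)^{(n+1)/2}$ simplices are necessary. So Corollary 1 shows that the minimum is $n^{n/2}e^{O(n)}$.

COROLLARY 2. *For $q\ge1$, every $n$-simplex $S$ is covered by at most $(21(q+1))^n$ simplices that have disjoint interiors and diameter at most $\delta(S)/q$.*

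*Proof.* Put $\delta=\delta(S)/q$ and $h=\delta/\sqrt n$. Scale the triangulation of Corollary 1 to $[0,h]^n$, repeat it periodically, and shift it by a uniform random vector in $[0,h]^n$. For each cell $T$ of the scaled cube, the expected number of its translates that meet $S$ is $\operatorname{vol}(S-T)/h^n$.

The set $S-T$ is the image of $S\times T$ under a linear map onto $\mathbb R^n$. A vertex of a fibre lies in a face of $S\times T$ of dimension at most $n$. Hence $S-T$ is covered by the sets $A-B$, where $A$ is an $a$-face of $S$ and $B$ is an $(n-a)$-face of $T$. For each $a$ there are at most $4^n$ such pairs. Hadamard's inequality gives

$$\operatorname{vol}(S-T)\le4^n\sum_{a=0}^n\frac{\delta(S)^a\delta^{n-a}}{a!\,(n-a)!}=\frac{(4(q+1)\delta)^n}{n!}.$$

The expected number of cells meeting $S$ is thus at most $(4\pi(q+1))^n\sqrt{n^n/n!}$. Finally, $n^n\le e^nn!$ and $4\pi\sqrt e<21$. □

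REMARK 2. If the simplices may overlap, as in [7], a count of this order is elementary: $\binom{n+k}{n}$ copies of $S$, shrunk by the factor $n/(n+k)$, cover $S$. The difficulty in Theorem 1 is to obtain a partition, as required by the schemes in [9, 17].

## 4. The simplicial branch-and-bound algorithm

Fix ratios $q_1,q_2,\ldots\ge2$. The following algorithm is that of [17] with a different branching step. The list of open simplices is $\mathcal P$, and $\eta$ is the value of the best feasible point $x_f$ found so far.

ALGORITHM 1

```
Initialization
    P_list <- empty, eta <- infinity, k <- 0, level(S_0) <- 0
    Evaluate(S_0)

While P_list is not empty Do
    Remove from P_list a simplex S_k with smallest mu(S_k)
    x_k <- x(S_k), j <- level(S_k) + 1
    Partition S_k according to Theorem 1 with q = q_j
    For each piece S Do level(S) <- j, Evaluate(S) EndFor
    k <- k + 1
EndWhile

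Evaluate(S)
    Solve the linear program (2)
    If it is feasible Then
        Add S to P_list
        If x(S) is in D and f^0(x(S)) < eta Then
            x_f <- x(S), eta <- f^0(x_f)
        EndIf
        Delete from P_list all S' with mu(S') >= eta
    EndIf
```

A *leaf* is a simplex that has been generated but not subdivided, whether or not it is still in $\mathcal P$. Between iterations the leaves form a partition of $S_0$, and one linear program has been solved for each of them.

## 5. Convergence

One preparatory lemma is needed. It holds for every branching rule.

LEMMA 4. *If the algorithm stops, then either $\eta=\infty$ and $D=\emptyset$, or $x_f$ is optimal. If $\rho\,\delta(S_k)^2\le\varepsilon$, then $x_k$ is an $\varepsilon$-solution.*

*Proof.* Suppose $D\ne\emptyset$, and let $T$ be a leaf containing an optimal point. By Lemma 1, (2) is feasible for $T$ and $\mu(T)\le f^\star$. Hence either $T\in\mathcal P$, or $T$ was deleted and $\eta\le f^\star$. This proves the first assertion.

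It also shows that $\mu(S_k)\le f^\star$, since $\mu(S_k)$ is minimal in $\mathcal P$ and smaller than $\eta$. This inequality is trivial if $D=\emptyset$. Lemma 1 now gives $f^0(x_k)\le\mu(S_k)+\varepsilon\le f^\star+\varepsilon$ and $f^i(x_k)\le\varepsilon$ for $i\ge1$. □

Call iteration $k$ *$\varepsilon$-coarse* if $\rho\,\delta(S_k)^2>\varepsilon$. Let $N(\varepsilon)$ count the initial linear program and those solved in all $\varepsilon$-coarse iterations of the whole, possibly infinite, run. It bounds the number of linear programs solved before the algorithm stops or first selects an $\varepsilon$-solution.

THEOREM 2. *Let $t=\delta_0\sqrt{\rho/\varepsilon}\ge2$, and let $J$ be the smallest integer with $q_1\cdots q_J\ge t$. Then all but at most $N(\varepsilon)$ iterates are $\varepsilon$-solutions, and*

$$N(\varepsilon)\le2\,(K^Jq_1\cdots q_J)^n. \tag{8}$$

*In particular:*

(a) *If $q_j=2^j$ for all $j$, then simultaneously for all such $\varepsilon$,*
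$$N(\varepsilon)\le2\Big((2K)^{1+\sqrt{2\log_2t}}\;t\Big)^n.$$

(b) *If $q_j=q$ for all $j$, then $N(\varepsilon)\le2\big(Kq\,t^{1+\log_qK}\big)^n$ for all such $\varepsilon$.*

(c) *If $\varepsilon$ is prescribed and $q_1=t$, then $N(\varepsilon)\le2(Kt)^n$.*

*For every choice of the ratios, the algorithm is finite if $D=\emptyset$. If it is infinite, every accumulation point of $\{x_k\}$ is an optimal solution of* (1).

*Proof.* By Theorem 1 there are at most $(K^jq_1\cdots q_j)^n$ simplices of level $j$, and each has diameter at most $\delta_0/(q_1\cdots q_j)$. An $\varepsilon$-coarse iteration therefore selects a simplex of level less than $J$ and evaluates simplices of level at most $J$. The bounds for consecutive levels grow by a factor of at least 2, so their sum over $j=0,\dots,J$ is at most the right-hand side of (8). Every iteration solves at least one linear program, and by Lemma 4 every iteration that is not $\varepsilon$-coarse yields an $\varepsilon$-solution.

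In case (a), minimality of $J$ gives $2^{J(J-1)/2}<t$. Hence $J\le1+\sqrt{2\log_2t}$ and $q_1\cdots q_J<2^Jt$. In case (b) we have $J<1+\log_qt$, and in case (c) we have $J=1$.

If $D=\emptyset$, compactness of $P$ shows that no $\varepsilon$-solution exists for small $\varepsilon$. Then every iteration is $\varepsilon$-coarse, and the run is finite.

If the run is infinite, then for each small $\varepsilon$ all but finitely many $x_k$ lie in the closed set of $\varepsilon$-solutions. An accumulation point is thus an $\varepsilon$-solution for every $\varepsilon>0$, and so it is optimal. □

REMARK 3. For prescribed $\varepsilon$ one may instead initialize $\mathcal P$ by evaluating the simplices of Corollary 2, with $S=S_0$ and $q=t$. Lemma 4 remains valid. After at most $(21(t+1))^n$ linear programs, the algorithm then stops or selects an $\varepsilon$-solution.

## 6. Comparison with other subdivision rules

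A *radial subdivision* of $[v_0,\dots,v_n]$ is given by a point $\omega=\sum_j\lambda_jv_j$ of the simplex that is not a vertex. For each $j$ with $\lambda_j>0$ it has one child, obtained by replacing $v_j$ with $\omega$. The choice of $\omega$ may depend on the problem and on the history of the run.

THEOREM 3. *Let $n\ge1$ and $0<\varepsilon\le1/12$. There is a feasible problem* (1), *with $p$ depending on $n$ and $\varepsilon$, for which $\rho=1$, $P=S_0$ is a regular simplex and $t=\sqrt{2/\varepsilon}$, and which has the following property. Run Algorithm 1 with an arbitrary rule for partitioning simplices. Let $N$ be the number of linear programs solved before it stops or first selects an $\varepsilon$-solution. Then:*

(i) $N\ge(t/5)^n/(2\sqrt{n+1})$.

(ii) *If all subdivisions are radial, then $N\ge\big(3\varepsilon+\frac4{n+2}\big)^{-(n+1)}$. For $\varepsilon\ge1/n$ this is at least $(t^2/14)^{n+1}$.*

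*Proof.* Let $P=\{\xi\in\mathbb R^{n+1}:\xi\ge0,\ \xi_0+\dots+\xi_n=1\}$, and identify its affine hull isometrically with $\mathbb R^n$. Then $\delta_0=\sqrt2$ and $\operatorname{vol}P=\sqrt{n+1}/n!$.

The set $H=\{\xi\in P:\xi_0\le1/2\}$ has relative volume $1-2^{-n}$. Choose a finite set $Y\subset H$ such that every point of $H$ is within $\sqrt\varepsilon$ of $Y$. Consider the problem

$$\min\{\xi_0:\xi\in P,\ \ 3\varepsilon-\|\xi-y\|^2\le0\ \ (y\in Y)\},$$

with $C^0=D^0=0$, and with $C^i=0$ and $D^i=-I$ for the constraints. The vertex with $\xi_0=1$ is feasible, because $3\varepsilon\le1/4$. Every point of $H$ violates some constraint by at least $2\varepsilon$. Hence $f^\star>1/2$, and $H$ contains no $\varepsilon$-solution.

We may assume $N<\infty$. Consider the leaves at the moment in question; there are at most $N$ of them. For a leaf $T=[v_0,\dots,v_n]$ and $\xi\in T$ put

$$W_T(\xi)=\sum_j\lambda_j(\xi)\|v_j-\xi\|^2.$$

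We claim that

$$W_T(\xi)<3\varepsilon\qquad\text{for all }\xi\in T\cap H. \tag{9}$$

Otherwise (3) shows that some $\xi\in T\cap H$ is feasible for (2), so that $\mu(T)\le1/2<\eta$. Then $T$ is still in $\mathcal P$ and the algorithm does not stop. The selected simplex has $\mu(S_k)\le1/2$, so $x_k\in H$. This is a contradiction.

(i) Let $\xi\in T\cap H$, and let $v_a$ be a vertex of $T$ nearest to $\xi$. Then $\|v_j-v_a\|\le2\|v_j-\xi\|$ for all $j$, and by (9),

$$\sum_j\lambda_j\|v_j-v_a\|\le2\sqrt{W_T(\xi)}\le\sqrt{12\varepsilon}.$$

So $\xi$ lies in the simplex with apex $v_a$ whose $n$ edges at $v_a$ have length $\sqrt{12\varepsilon}$ and the directions of the edges of $T$. By Hadamard's inequality,

$$\operatorname{vol}(T\cap H)\le(n+1)(12\varepsilon)^{n/2}/n!. \tag{10}$$

The leaves cover $H$, and $\operatorname{vol}H\ge\sqrt{n+1}/(2\,n!)$. Since $12\varepsilon=24/t^2$, (i) follows.

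(ii) Let $\beta_T=\operatorname{vol}T/\operatorname{vol}P$, and let $\|v\|$ denote the norm in $\mathbb R^{n+1}$. Consider

$$\Psi=\sum_{T\text{ leaf}}\beta_T\Big(\sum_{v\text{ vertex of }T}\ln\|v\|^2-\ln\beta_T\Big).$$

Initially $\Psi=0$. In a radial subdivision of $T$, the $j$th child has relative volume $\lambda_j\beta_T$. Thus $\Psi$ changes by

$$\beta_T\Big(\ln\|\omega\|^2-\sum_{\lambda_j>0}\lambda_j\ln\big(\lambda_j\|v_j\|^2\big)\Big).$$

All vertices have nonnegative coordinates, so $\|\omega\|^2\ge\sum_j\lambda_j(\lambda_j\|v_j\|^2)$. By concavity of the logarithm, the change is nonnegative. Hence $\Psi\ge0$ throughout the run. Using concavity again, we get

$$\ln N\ge-\sum_T\beta_T\ln\beta_T\ge-\sum_T\beta_T\sum_v\ln\|v\|^2\ge-(n+1)\ln M,$$

where

$$M=\sum_T\frac{\beta_T}{n+1}\sum_v\|v\|^2.$$

On $T$ we have $\sum_j\lambda_j\|v_j\|^2=W_T(\xi)+\|\xi\|^2$, and each $\lambda_j$ has mean $1/(n+1)$. So $M$ is the mean of $W_T(\xi)+\|\xi\|^2$ for $\xi$ uniform in $P$, where $T$ is the leaf containing $\xi$. The mean of $\|\xi\|^2$ is $2/(n+2)$. Using (9) on $H$ and $W_T\le1$ elsewhere, we find

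$$M\le3\varepsilon+2^{-n}+\frac2{n+2}\le3\varepsilon+\frac4{n+2}.$$

For $\varepsilon\ge1/n$ this is at most $7\varepsilon=14/t^2$. □

The proof of (i) uses only that the leaves cover $P$. It shows that Theorem 2(c) and Remark 3 are optimal up to the constant in the base.

Taking $\varepsilon=1/n$ and $n\to\infty$ in (ii) shows that no radial rule has a bound $(ct^a)^n$ with constants $c$ and $a<2$. By Theorem 2(b), our rule attains such a bound for every $a>1$ with a fixed ratio $q$. The constraints of the example are concave, so the $l^i_S$ are their convex envelopes. Better convex underestimators of the individual functions on $S$ would therefore not help.

REMARK 4. Theorem 3 does not apply to rectangular partitions, and we do not claim to improve on them. For $P=[0,1]^n$ and $\rho=1$, a grid of $\lceil\sqrt{n/\varepsilon}\rceil^n$ boxes has diameter at most $\sqrt\varepsilon$. The same example on the cube, together with (10), shows that a simplicial method may need $n!\,(12\varepsilon)^{-n/2}/(2(n+1))$ simplices. Thus a loss of $n^{n/2}e^{-O(n)}$ against the grid is unavoidable. Triangulating each box by Corollary 1 matches this loss up to $e^{O(n)}$, whereas the standard triangulation loses $n!$.

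## 7. Conclusion

With a new partition rule and unchanged subproblems, Raber's convergence theorem holds with an explicit bound on the number of linear programs. For prescribed accuracy this bound is $(O(\delta_0\sqrt{\rho/\varepsilon}))^n$. This order is worst-case optimal among simplicial methods using these subproblems, and no radial rule attains it uniformly in $n$.

The results are worst-case counts. The constant $K$ is too large for computation, and we make no claim about running times in practice. For a single nested run that does not depend on $\varepsilon$, our bound has the additional factor $e^{O(n\sqrt{\log t})}$. We do not know whether this factor is necessary.

## References

1. Adiprasito, K.A., Kalmanovich, D. and Solomon, Y. (2026), Degenerating orbits of the longest edge bisection process, arXiv:2609.08846.
2. Al-Khayyal, F.A., Larsen, C. and Van Voorhis, T. (1995), A relaxation method for nonconvex quadratically constrained quadratic programs, *Journal of Global Optimization* 6: 215–230.
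3. Bomze, I.M. and de Klerk, E. (2002), Solving standard quadratic optimization problems via linear, semidefinite and copositive programming, *Journal of Global Optimization* 24: 163–185.
4. De Loera, J.A., Rambau, J. and Santos, F. (2010), *Triangulations: Structures for Algorithms and Applications*, Springer, Berlin.
5. Edelman, A. and Kostlan, E. (1995), How many zeros of a random polynomial are real?, *Bulletin of the American Mathematical Society* 32: 1–37.
6. Edelsbrunner, H. and Grayson, D.R. (2000), Edgewise subdivision of a simplex, *Discrete & Computational Geometry* 24: 707–719.
7. G.-Tóth, B., Hendrix, E.M.T., Casado, L.G. and García, I. (2016), On refinement of the unit simplex using regular simplices, *Journal of Global Optimization* 64: 305–323.
8. Gusakova, A., Kabluchko, Z. and Thäle, C. (2022), The β-Delaunay tessellation II: the Gaussian limit tessellation, *Electronic Journal of Probability* 27.
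9. Horst, R. and Tuy, H. (1996), *Global Optimization: Deterministic Approaches*, 3rd edn, Springer, Heidelberg.
10. Kearfott, B. (1978), A proof of convergence and an error bound for the method of bisection in $\mathbb R^n$, *Mathematics of Computation* 32: 1147–1153.
11. Korotov, S. (2026), The longest-edge bisection algorithm may produce degenerating tetrahedra, arXiv:2608.23139.
12. Kuno, T. and Ishihama, T. (2016), A generalization of ω-subdivision ensuring convergence of the simplicial algorithm, *Computational Optimization and Applications* 64: 535–555.
13. Locatelli, M. and Raber, U. (2000), On convergence of the simplicial branch-and-bound algorithm based on ω-subdivisions, *Journal of Optimization Theory and Applications* 107: 69–79.
14. McDiarmid, C. (1989), On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press, 148–188.
15. Orden, D. and Santos, F. (2003), Asymptotically efficient triangulations of the $d$-cube, *Discrete & Computational Geometry* 30: 509–528.
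16. Pisier, G. (1981), Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, Exposé 5.
17. Raber, U. (1998), A simplicial branch-and-bound method for solving nonconvex all-quadratic programs, *Journal of Global Optimization* 13: 417–432.
18. Shub, M. and Smale, S. (1993), Complexity of Bezout's theorem II: volumes and probabilities, in *Computational Algebraic Geometry*, Birkhäuser, Boston, 267–285.
19. Zhang, B., Gao, Y., Liu, X. and Huang, X. (2023), A new global optimization method based on simplex branching for solving a class of non-convex QCQP problems, arXiv:2312.16216.
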